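# A one-square convergence proof for compressed gradient descent

Claude

*Autonomous unpublished manuscript*

***Abstract*— Compressing gradients lowers the communication cost of optimization, and one would like to know its effect on the convergence rate. Khirirat, Johansson and Alistarh proved that gradient descent remains linearly convergent under every bounded relative error quantizer. This paper proves their theorem with one chain of inequalities that ends in a square. The proof uses no auxiliary lemma, and it shows that the contraction factor is admissible without a separate estimate. The simplification is modest, since the classical argument is already short and expands to the same weighted sum of inequalities. We do not reduce the number of times the hypotheses are invoked, and we show that this number cannot be reduced. The same calculation covers time-varying step sizes, convex and non-convex losses, and greedy sparsification.**

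## I. INTRODUCTION

When gradients are expensive to transmit, they are often sparsified or quantized first. Khirirat, Johansson and Alistarh [1] describe many such schemes by two inequalities. Their main result [1, Theorem 1] states that these inequalities suffice for linear convergence on smooth and strongly convex losses.

The simplest earlier proof that we know is theirs, which follows the pattern of Polyak [2] (see also [3]). Written out in full, it has three preparatory steps:

1. a sufficient-decrease lemma;
2. the Polyak–Łojasiewicz (PL) inequality, obtained by minimizing the strong convexity bound;
3. a check that the contraction factor lies in $(0,1)$.

In [1], the second step is quoted and the third is assumed. After rescaling, the theorem also follows from results on contractive compressors [4, Sec. 3.1] or on inexact gradients [5, Theorem 4.2]. The latter gives a sharper rate, but relies on the harder exact analysis of gradient descent in [6].

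In this paper, we replace the three steps by one calculation. We add a multiple of the strong convexity inequality to the smoothness inequality, with the multiple chosen so that what remains is a square. The rate, the finiteness of the optimal value and the range of the contraction factor are all read from the result.

The gain is in length and prerequisites, and we claim neither a new mechanism nor a new rate. Writing a proof as a weighted sum of hypotheses and squares is standard in performance estimation [7], [8], and finding simple proofs in that framework is the subject of [9]. Bounding the next function value by a mixture of the current and optimal values is familiar from [10]. None of the cited results is used in our proofs.

### A. Notation

We work in $\mathbb{R}^n$, $n\ge1$, with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $f^\star=\inf_y f(y)$.

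## II. PROBLEM FORMULATION

Given a differentiable loss $f:\mathbb{R}^n\to\mathbb{R}$, the task is to

$$\underset{x\in\mathbb{R}^n}{\text{minimize}}\quad f(x). \tag{1}$$

The hypotheses on $f$ are those of [1].

*Assumption 1 (smoothness):* For some $L>0$ and all $x,y$,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2. \tag{2}$$

*Assumption 2 (strong convexity):* For some $\mu>0$ and all $x,y$,

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2. \tag{3}$$

With a compression map $Q$ and step sizes $\gamma_k>0$, the algorithm is

$$x_{k+1}=x_k-\gamma_kQ(\nabla f(x_k)). \tag{4}$$

## III. GRADIENT COMPRESSION

The main theorem concerns the following class of maps.

*Definition 1 ([1]):* A map $Q:\mathbb{R}^n\to\mathbb{R}^n$ is a *bounded relative error quantizer* (BREQ) with parameters $\alpha,\beta>0$ if every $v$ satisfies

(a) $\langle Q(v),v\rangle\ge\alpha\|v\|^2$,

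(b) $\|Q(v)\|^2\le\beta\|v\|^2$.

One example is the *$K$-greedy quantizer* $Q_G^K$, which keeps $K$ entries of largest magnitude and sets the others to zero. The mean of the $K$ largest squared entries is at least the mean of all $n$, so

$$\langle Q_G^K(v),v\rangle=\|Q_G^K(v)\|^2\ge\frac Kn\|v\|^2. \tag{5}$$

The ternary and dynamic quantizers of [1] are further examples.

## IV. CONVERGENCE ANALYSIS

We begin with the main theorem.

*Theorem 1:* Let Assumptions 1 and 2 hold, let $Q$ be a BREQ, and run (4) with $\gamma_k=\gamma=\alpha/(\beta L)$. Put $\tau=\alpha^2\mu/(\beta L)$. Then $f^\star$ is finite, $0<\tau\le1$, and

$$f(x_k)-f^\star\le(1-\tau)^k\left(f(x_0)-f^\star\right).$$

*Proof:* Given in Appendix I. ∎

Theorem 1 of [1] has the same hypotheses and step size, with the factor $\rho=1-\tau/2$. It follows in full, including the assertion $\rho\in(0,1)$, because $0\le1-\tau<\rho<1$. The argument in [1] also yields $1-\tau$ if its constants are tracked.

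The other convergence theorems of [1] allow the parameters to vary. In Theorems 2–4, conditions (a) and (b) are required at iteration $t$ only for $v=\nabla f(x_t)$, with parameters $\alpha_t,\beta_t>0$. For $k\ge1$, we set

$$\gamma_t=\frac{\alpha_t}{\beta_tL},\qquad h_t=\frac{\alpha_t^2}{\beta_tL},\qquad h=\min_{0\le t<k}h_t .$$

*Theorem 2 (time-varying steps):* Under Assumptions 1 and 2, either $x_k$ is optimal or

$$f(x_k)-f^\star\le\left(f(x_0)-f^\star\right)\prod_{t=0}^{k-1}(1-\mu h_t),$$

with every factor in $[0,1)$.

*Proof:* Given in Appendix I. ∎

The product in [1, Theorem 2] is printed with upper limit $k$. The case $k=0$ shows that this limit needs correcting to $k-1$.

*Theorem 3 (convex losses):* Let $f$ be convex and satisfy Assumption 1. If $x^\star$ is a minimizer and $\|x_t-x^\star\|\le R$ for all $t$, then

$$f(x_k)-f^\star\le\frac{2R^2}{(k+1)h}.$$

*Proof:* Given in Appendix I. ∎

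*Theorem 4 (non-convex losses):* Under Assumption 1 alone,

$$\min_{0\le t<k}\|\nabla f(x_t)\|^2\le\frac{2\left(f(x_0)-f(x_k)\right)}{kh}.$$

*Proof:* Given in Appendix I. ∎

### A. Sharper bounds for the $K$-greedy quantizer

For $Q_G^K$, the parameters $\alpha=K/n$ and $\beta=1$ give only $h_t=K^2/(n^2L)$. The equality in (5) permits a longer step.

*Theorem 5:* For $Q=Q_G^K$ and $\gamma_t=1/L$, Theorems 2–4 hold with $h_t=h=K/(nL)$.

*Proof:* Given in Appendix I. ∎

This recovers [1, Theorem 5], in whose printed linear rate $L$ and $\mu$ are interchanged.

## V. WORST-CASE EXAMPLES

Two families of quadratic examples limit what another proof could achieve. The first concerns the hypotheses.

*Proposition 1:* If any one of (2), (3), (a) and (b) is dropped, Theorem 1 becomes false, even with the weaker factor $1-\tau/2$.

*Proof:* Given in Appendix II. ∎

Every proof must therefore invoke each of the four inequalities at least once. Ours invokes each exactly once in its chain, as does the classical argument when expanded. By this count the two proofs tie, and both are optimal.

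The second family concerns the constant.

*Proposition 2:* If $\mu=L$, then for all $0<\alpha^2\le\beta$ there is an instance in which one step attains the factor $1-\tau$. For any fixed $0<\mu\le L$ and $c>1$, Theorem 1 becomes false if $1-\tau$ is replaced by $1-c\tau$.

*Proof:* Given in Appendix II. ∎

This leaves room for rates that depend separately on $\alpha^2/\beta$ and $\mu/L$, such as the one in [5].

## VI. CONCLUSIONS

Linear convergence under BREQ compression follows from one weighted sum of the hypotheses and one square. No separate decrease lemma, PL inequality or estimate of the parameters is needed, and other weights in the same sum give the sublinear rates. The proof is a condensed form of the classical one, and no proof can invoke the hypotheses fewer times.

## APPENDIX I
## PROOFS OF THE CONVERGENCE THEOREMS

### Proof of Theorem 1

Fix any $x,y$, and write $g=\nabla f(x)$, $z=y-x$ and $x^+=x-\gamma Q(g)$. Add (2) for the pair $(x,x^+)$ to $\tau$ times (3) for the pair $(x,y)$. Then apply (a) and (b), noting that $L\beta\gamma=\alpha$ and $\tau=\alpha\gamma\mu$:

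$$\begin{aligned}
&f(x^+)-f(x)+\tau\left(f(x)-f(y)\right)\\
&\quad\le-\gamma\langle g,Q(g)\rangle+\frac{L\gamma^2}{2}\|Q(g)\|^2-\tau\langle g,z\rangle-\frac{\tau\mu}{2}\|z\|^2\\
&\quad\le-\frac{\alpha\gamma}{2}\left(\|g\|^2+2\mu\langle g,z\rangle+\mu^2\|z\|^2\right)=-\frac{\alpha\gamma}{2}\|g+\mu z\|^2\le0 .
\end{aligned}\tag{6}$$

Since $y$ is arbitrary and $\tau>0$, the infimum $f^\star$ is finite and

$$0\le f(x^+)-f^\star\le(1-\tau)\left(f(x)-f^\star\right). \tag{7}$$

A strongly convex function is not constant, so $f(x)>f^\star$ for some $x$, and (7) forces $\tau\le1$. Iterating (7) proves the theorem. ∎

### Proof of Theorem 2

Let $g=\nabla f(x_t)$. Conditions (a) and (b) give

$$-\gamma_t\langle g,Q(g)\rangle+\frac{L\gamma_t^2}{2}\|Q(g)\|^2\le-\frac{h_t}{2}\|g\|^2. \tag{8}$$

This is the only property of $Q$ used in (6), where $h_t$ now takes the place of $\alpha\gamma$. Hence (7) holds at $x=x_t$ with $\tau=\mu h_t$.

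If $\nabla f(x_t)=0$ for some $t<k$, then $x_t$ is optimal by (3), and $x_k=x_t$ because $Q(0)=0$. Otherwise $f(x_t)>f^\star$ for all $t<k$. Then (7) makes every factor $1-\mu h_t$ nonnegative, and the bounds can be iterated. ∎

### Proof of Theorem 3

Let $V_t=f(x_t)-f^\star$, $g=\nabla f(x_t)$ and $z=x^\star-x_t$, where $t<k$. Form the sum in (6) with $\mu=0$ and any weight $w\ge0$ in place of $\tau$. By (8) and $h_t\ge h$,

$$V_{t+1}-(1-w)V_t\le-\frac h2\|g\|^2-w\langle g,z\rangle=\frac{w^2\|z\|^2-\|hg+wz\|^2}{2h}\le\frac{w^2R^2}{2h}.$$

We now use the potential $t(t+1)V_t$, as in [11]. Taking $w=2/(t+2)$ and multiplying by $(t+1)(t+2)$ gives

$$(t+1)(t+2)V_{t+1}-t(t+1)V_t\le\frac{2R^2}{h}.$$

Sum over $t=0,\dots,k-1$ and divide by $k(k+1)$. ∎

### Proof of Theorem 4

This is the case of weight zero, where the argument coincides with that of [1]. By (2) and (8), we have $\frac h2\|\nabla f(x_t)\|^2\le f(x_t)-f(x_{t+1})$ for $t<k$. Sum over $t$ and bound the minimum by the mean. ∎

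### Proof of Theorem 5

With $\gamma_t=1/L$, relation (5) shows that the left side of (8) equals

$$-\frac1{2L}\|Q_G^K(g)\|^2\le-\frac{K}{2nL}\|g\|^2 .$$

Thus (8) holds with $h_t=K/(nL)$. The proofs of Theorems 2–4 use the quantizer only through (8) and $Q(0)=0$. ∎

## APPENDIX II
## VERIFICATION OF THE EXAMPLES

### Proof of Proposition 1

Take $n=1$ and $\alpha=\beta=\mu=L=1$, so that $\gamma=1$ and $1-\tau/2=1/2$. Let $f(x)=px^2/2$, $Q(v)=sv$ and $x_0=1$, with $p,s>0$. Then $f^\star=0$ and $f(x_1)/f(x_0)=(1-ps)^2$.

Conditions (2), (3), (a) and (b) read $p\le1$, $p\ge1$, $s\ge1$ and $s\le1$, respectively. Each row below violates exactly one of them and has a ratio above $1/2$.

| $(p,s)$ | Condition violated | $f(x_1)/f(x_0)$ |
|---|---|---|
| $(3,1)$ | (2) | $4$ |
| $(1/4,1)$ | (3) | $9/16$ |
| $(1,1/4)$ | (a) | $9/16$ |
| $(1,3)$ | (b) | $4$ |

∎

### Proof of Proposition 2

Take $n=2$, let $J$ be the rotation by a right angle, and put

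$$f(u,v)=\tfrac12(\mu u^2+Lv^2),\qquad Q(g)=\alpha g+\sqrt{\beta-\alpha^2}\,Jg .$$

Both assumptions hold, and (a) and (b) hold with equality. Write $\theta=\alpha^2/\beta$, so that $\tau=\theta\mu/L$. From $x_0=(1/\mu,0)$, one step gives

$$x_1=\left(\frac{1-\tau}{\mu},\,-\frac{\sqrt{\theta(1-\theta)}}{L}\right),\qquad \frac{f(x_1)}{f(x_0)}=(1-\tau)^2+\tau(1-\theta)=1-\tau(1+\theta-\tau).$$

If $\mu=L$, then $\theta=\tau$ and the ratio is $1-\tau$. For any $\mu\le L$, the ratio exceeds $1-c\tau$ whenever $\theta<c-1$. ∎
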